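\documentclass[10pt]{article}
\usepackage[a4paper,textwidth=6.5in,top=1in,bottom=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{thmAinf}{Theorem A (informal)}
\newtheorem*{thmBinf}{Theorem B (informal)}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Qs}{\mathcal Q}
\newcommand{\Vs}{\mathcal V}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Tc}{\mathcal T}
\newcommand{\En}{\mathsf E}
\newcommand{\dm}{\,d\mathsf m}
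\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ipa}[2]{\langle #1,#2\rangle_\alpha}
\newcommand{\ntr}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\nhs}[1]{\|#1\|_{\mathrm{HS}}}
\newcommand{\inn}{_{\mathrm{in}}}
\newcommand{\out}{_{\mathrm{out}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Real}{Re}

\title{Second-order stationary points of least-squares homodyne tomography: global recovery of finite-rank states with one extra column at large width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In homodyne tomography a state of light is fitted to the distributions of its quadratures. When the state is factored into $p$ wave functions (columns), the fit is nonconvex. For sliced $\mathcal W_1$ losses, Kajisa (2026) obtained guarantees that hold near the target or at points of differentiability, under moment bounds. We prove global guarantees for a different family of losses: ordinary least squares on the quadrature densities of one mode and, for $n$ modes, the sliced Sobolev losses of order $s$ with $n-\frac32<s<n-\frac12$. Theorem~A concerns exact data and infinite width. If $p$ exceeds the rank of the target, every second-order stationary point represents the target. This also holds for every $p$, in particular for $p=1$, if the target and the stationary point have finite energy. Theorem~B concerns finite width and a target of finite energy and rank $r<p$. Suppose that the model approximates the Hermite functions up to a degree that is polynomial in the energy of the target, in the inverse of its smallest nonzero eigenvalue, and in $1/\eta$. Then the error of every second-order stationary point, in the norm of the loss, is at most $1+\eta$ times that of the best state of rank at most $r$ in the model, plus a term linear in the error of the data. No condition is placed on the location or the moments of the stationary point. For one mode, exact data, a target with finitely many photons and a sufficiently large polynomial cutoff, it follows that the gradient flow with one extra column recovers the target from almost every initial point. The main tool is a noncommutative form of Earnshaw's theorem.
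\end{abstract}

\section{Introduction}\label{sec:intro}

A state of $n$ optical modes is a positive operator $\sigma$ of trace one on $L^2(\R^n)$. For each direction $\theta$ in phase space, ideal homodyne detection samples a distribution $\mathbb P^\theta_\sigma$ on the line, called a slice, and tomography asks for $\sigma$ given its slices \citep{vogelrisken,lvovsky}. For one mode we write $f^t_\sigma$ for the density of the slice at angle $t$. If $\sigma$ is pure, $f^t_\sigma$ is the intensity of the fractional Fourier transform of its wave function, so the problem contains phase retrieval from these transforms.

To enforce positivity and low rank, one writes the estimate as $\rho_\Psi=\Psi\Psi^*/\tr(\Psi\Psi^*)$, where $\Psi$ has $p$ columns. The columns lie in a model space $\Vs$, for instance the span of the first Hermite functions or of the units of a neural network. The most elementary fit for one mode is least squares,
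\begin{equation}\label{eq:LS}
\Lc(\Psi)=\int_0^\pi\!\!\int_\R\big(f^t_{\rho_\Psi}(x)-f^t_\sigma(x)\big)^2\,dx\,dt .
\end{equation}
This function is not convex. One wants to know whether a local method can stop anywhere other than at the target.

\citet{kajisa} studies this question for pure states, networks of Gaussian units and sliced $\mathcal W_1$ losses. Under exponential moment bounds, a limit of stationary points of growing width is shown there to be the target if it lies in a small neighborhood of the target, or if the loss is the max-sliced one and is differentiable at the limit. The remaining stationary points, and the removal of the moment bound on the network, are left open. The present paper changes the loss to \eqref{eq:LS} and its Sobolev analogues. For these losses it controls all second-order stationary points, that is, all points with zero gradient and positive semidefinite Hessian.

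\subsection{Main results}

Let $\hat\rho$ denote the characteristic function of a state $\rho$ on $\R^{2n}$. For $0<\alpha<1$ we use the loss
\[
\Lc(\Psi)=\|\rho_\Psi-\sigma\|_\alpha^2,\qquad\|\rho-\sigma\|_\alpha^2=\frac1{(2\pi)^n}\int_{\R^{2n}}\frac{|\hat\rho(z)-\hat\sigma(z)|^2}{|z|^{2\alpha}}\,dz .
\]
Up to a constant, this is the mean over directions of the squared $\dot H^s$ distance between the slices, with $s=n-\frac12-\alpha$. For $n=1$ and $\alpha=\frac12$ it equals \eqref{eq:LS}. Infinite width means $\Vs=L^2(\R^n)$.

\begin{thmAinf}
Let $0<\alpha<1$, let the width be infinite and let the data be exact. If $p$ is larger than the rank of $\sigma$, then every second-order stationary point satisfies $\rho_\Psi=\sigma$. For arbitrary $p\ge1$ the same holds whenever $\sigma$ and $\rho_\Psi$ have finite energy.
\end{thmAinf}

Thus two columns suffice for every pure target.

\paragraph{Sketch of the proof of Theorem~A.}
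The loss is an electrostatic energy in phase space, with $\rho_\Psi$ as the positive charge and $\sigma$ as the negative one. Its kernel is the Green function of the fractional Laplacian $(-\Delta)^\alpha$. Because of the extra column, some combination $\chi$ of the columns is orthogonal to the range of $\sigma$. Earnshaw's theorem says that a classical charge which does not touch the opposite charge cannot be held in a strictly stable equilibrium. Its proof sums the second derivatives along translations.

The fractional Laplacian calls for jumps in place of translations, and a jump is not a small perturbation. We therefore perturb $\chi$ by the unitary groups generated by $\cos X_z$ and $\sin X_z$, where $X_z$ is the quadrature indexed by $z$. At second order these act like a jump by $\pm z$. They also act at first order, through a commutator, and this adds a positive term to the Hessian. The key computation (Lemma~\ref{lem:earnshaw}) shows that after averaging over the jumps this term is strictly smaller than the gain from the self-repulsion of $\chi$. Hence $\chi=0$, and a second-order stationary point with a vanishing column is a global minimizer.

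The second assertion has a different proof. A maximum principle shows that a spurious stationary point of finite energy has a positive Lagrange multiplier for the normalization (Lemma~\ref{lem:dom}). At such a point the loss decreases when a little mass is spread over high photon numbers.

\begin{thmBinf}
Let $0<\alpha<1$, $0<\eta\le1$, and let $\sigma$ have finite energy and rank $r<p$. Suppose that $\Vs$ approximates the Hermite functions up to a degree that is polynomial in $1/\eta$, in the energy of $\sigma$ and in the inverse of its smallest nonzero eigenvalue. Then at every second-order stationary point, $\|\rho_\Psi-\sigma\|_\alpha$ is at most $1+\eta$ times the smallest error of a state of rank at most $r$ in the model, plus a polynomial multiple of the error of the data.
\end{thmBinf}

\paragraph{Sketch of the proof of Theorem~B.}
The perturbations above need not lie in $\Vs$, and we have no bound on the energy of $\Psi$. We cut $\Psi$ at a photon number where it has little mass. The part below the cut almost satisfies the hypotheses of the Earnshaw argument, which gives a small loss (Proposition~\ref{prop:global}). A local argument then improves ``small'' to ``nearly optimal'' (Proposition~\ref{prop:local}). It uses that $\rho_\Psi-\sigma$ is positive on the kernel of $\sigma$.

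\subsection{Consequences at finite width and limitations}

Theorem~B applies to sufficiently wide Gaussian networks with $p$ outputs, under the condition on the centers used by \citet{kajisa} (Corollary~\ref{cor:net}). It needs neither a neighborhood of the target nor a moment bound on the network. For one mode, exact data and a target with finitely many photons, it gives a finite-dimensional least-squares problem over finitely many angles with no spurious second-order stationary point. Its gradient flow recovers the target from almost every initial point (Corollary~\ref{cor:flow}). For finite-energy targets of arbitrary rank, Proposition~\ref{prop:global} bounds the error in terms of the $p$-th eigenvalue.

We prove nothing about the sliced $\mathcal W_1$ losses themselves. For $n\ge2$, unweighted least squares on the slices has $\alpha=n-\frac12>1$ and is not covered. Without the extra column, our results need finite or bounded energy of the stationary points. We do not estimate the speed of the gradient flow, or the error of the data in terms of the number of samples.

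\subsection{Related work}

\paragraph{Overparameterization and landscapes.}
The factorization is that of \citet{burer}. The global optimality of rank-deficient second-order points, which we use as a last step, is standard \citep{journee}. For phase retrieval, benign landscapes are known for Gaussian measurements \citep{sun}, for sub-Gaussian measurements with logarithmically many columns \citep{mcrae}, and for random coded diffraction patterns with polylogarithmically many columns \citep{cai}. The deterministic criterion of \citet[Theorem~2]{mcrae} asks for a number of columns of the order of a condition number. For \eqref{eq:LS} with photon-number cutoff $N$ and the vacuum as target, that number is at least of order $\sqrt N$, because the Hermite functions satisfy $\|e_0e_N^*\|_{1/2}^2=\Gamma(N+\frac12)/(\sqrt2\,N!)$. Corollary~\ref{cor:flow} needs two columns for all large $N$. We know of no earlier global landscape theorem for \eqref{eq:LS} with a bounded number of columns.

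\paragraph{Distance geometry.}
The closest results in form concern the squared stress of a complete graph. \citet{cmrb} exploited the structure of the inverse of its normal operator and averaged the Hessian over random directions. \citet{criscitiello} then showed that roughly doubling the dimension gives a benign landscape, and \citet{yanzhao} that one extra dimension does, for exact data. We share those two ideas. Our operator acts in infinite dimension, its inverse is unbounded, and our descent directions come from the Weyl relations.

\paragraph{Potential theory.}
The two classical models for our lemmas are the theorem of \citet{earnshaw} and the domination principle for Riesz potentials \citep{landkof}. For probability measures, \citet{boufadene} used diffusion to show that the Coulomb discrepancy has no spurious local minima in the Wasserstein geometry; see also the remark on Earnshaw's theorem in \citet[Remark~1.5]{chizat}. Diffusion of a quantum state raises its rank, so it is not an admissible perturbation here. The commutator term is the price of keeping the rank fixed.

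\paragraph{Quantum tomography of optical systems.}
Reconstruction methods are reviewed by \citet{lvovsky}, and a neural representation is fitted to homodyne data by \citet{tiunov}. Linear inversion and convex programs recover the state as well, but work with the full density matrix. The limit $\alpha=0$ of our family is the Hilbert--Schmidt distance, which amounts to inverting the Radon transform before fitting. The convolutions of operators used below are those of \citet{werner}.

\subsection{Organization}

Section~\ref{sec:setup} fixes the setting. Section~\ref{sec:results} states three lemmas and the two theorems, and Section~\ref{sec:finite} states the estimates at finite width and their consequences. The proofs are in Sections~\ref{sec:proofs} and~\ref{sec:proofsfinite}. Section~\ref{sec:discussion} discusses the assumptions and the open points.

\section{Setting}\label{sec:setup}

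Throughout, $n\ge1$ and $0<\alpha<1$. The letters $C$, $c$ and $\kappa$ denote positive constants that depend only on $n$ and $\alpha$ and may change from line to line.

\subsection{Slices}

Let $\Hs=L^2(\R^n)$, with inner product conjugate linear in the first slot, and let $fg^*$ be the operator $h\mapsto\ip ghf$. The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\ntr\cdot$ and $\nhs\cdot$. Let $\hat N$ be the total photon number, $\Hs_N$ the span of the Hermite functions of degree at most $N$, and $\Pi_N$ the projection onto $\Hs_N$. As in \citet{kajisa}, put
\[
\En(f)=\sum_{j=1}^n\big(\|x_jf\|^2+\|\partial_jf\|^2\big)=\ip f{(2\hat N+n)f},\qquad\|f\|_\Qs^2=\|f\|^2+\En(f),
\]
and let $\Qs$ be the space on which this norm is finite. The energy of a state $\rho$ is $\En(\rho)=\tr(\rho(2\hat N+n))\in[1,\infty]$. The target is $\sigma=\sum_iq_i\phi_i\phi_i^*$, with orthonormal $\phi_i$ and $q_1\ge q_2\ge\dots\ge0$.

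For $z=(\xi,\varpi)\in\R^{2n}$ let $X_z=\sum_j(\xi_jx_j-i\varpi_j\partial_j)$ and $V(z)=e^{iX_z}$. Put $J(\xi,\varpi)=(\varpi,-\xi)$ and $[y,z]=\ip{Jy}z$. The following facts are standard \citep{folland}:
\begin{equation}\label{eq:weyl}
\begin{gathered}
V(y)V(z)=e^{i[y,z]/2}V(y+z),\qquad\|V(z)f\|_\Qs\le(1+|z|)\|f\|_\Qs,\\
\|X_zf\|\le|z|\,\En(f)^{1/2},\qquad X_z\Hs_N\subset\Hs_{N+1}.
\end{gathered}
\end{equation}
For a trace-class operator $A$, define the characteristic function and the translates by
\[
\hat A(z)=\tr(AV(z)),\qquad A^y=V(y)AV(y)^*.
\]
Then $|\hat A|\le\ntr A$, $\widehat{fg^*}(z)=\ip g{V(z)f}$ and $\widehat{A^y}(z)=e^{-i[y,z]}\hat A(z)$. With $d\mathsf m=(2\pi)^{-n}dz$, the Moyal identity reads
\begin{equation}\label{eq:moyal}
\int\overline{\hat A}\,\hat B\dm=\tr(A^*B),\qquad\text{and hence}\qquad\int\ip f{A^zf}\dm(z)=\|f\|^2\tr A\quad(A\succeq0).
\end{equation}
For $|\theta|=1$, the slice $\mathbb P^\theta_\rho$ is the distribution of $X_\theta$ in the state $\rho$. Its Fourier transform is $u\mapsto\hat\rho(u\theta)$.

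\subsection{Loss}

Let $\ipa\cdot\cdot$ and $\|\cdot\|_\alpha$ be the inner product and the norm of $L^2(|z|^{-2\alpha}d\mathsf m)$. We apply them to an operator through its characteristic function. Polar coordinates give
\begin{equation}\label{eq:sliced}
\|\rho-\sigma\|_\alpha^2=\frac{2\pi}{2^n(n-1)!}\int\big\|\mathbb P^\theta_\rho-\mathbb P^\theta_\sigma\big\|_{\dot H^s}^2\,d\varsigma(\theta),\qquad s=n-\tfrac12-\alpha,
\end{equation}
where $\varsigma$ is the uniform probability measure on the sphere and $\dot H^0=L^2(\R)$ isometrically. For $n=1$ and $\alpha=\frac12$ this is \eqref{eq:LS}.

\begin{lemma}[Elementary estimates]\label{lem:basic}
Let $\gamma\in\{\alpha,n-\alpha\}$, $b>0$ and $0<Z\le\infty$. If $F\ge0$, $\int F\dm\le1$, and $F(z)\le b$ for $|z|\le Z$, then
\begin{equation}\label{eq:split}
\int|z|^{-2\gamma}F\dm\le Cb^{\gamma/n}+Z^{-2\gamma}.
\end{equation}
For trace-class $A$ and $f,g\in\Qs$,
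\begin{equation}\label{eq:dual}
\|A\|_\alpha\le C\ntr A,\qquad|\ip f{Ag}|\le\sqrt2\,\|A\|_\alpha\,\|f\|^{1-\alpha}\|f\|_\Qs^\alpha\,\|g\|_\Qs .
\end{equation}
Finally, $\int|z|^2|\hat\sigma|^2\dm\le4\En(\sigma)$.
\end{lemma}

\begin{proof}
Splitting the integral at the radius $\min\{Z,b^{-1/(2n)}\}$ gives \eqref{eq:split}. The choice $F=|\hat A|^2/\ntr A^2$, $b=1$, $Z=\infty$ gives the first bound in \eqref{eq:dual}. We have $\varpi_j\ip g{V(z)f}=\ip g{V(z)x_jf}-\ip{x_jg}{V(z)f}$, and there is a similar identity for $\xi_j$ and $-i\partial_j$. By \eqref{eq:moyal},
\[
\int|z|^2|\widehat{fg^*}|^2\dm\le2\En(f)\|g\|^2+2\|f\|^2\En(g)\le2\|f\|_\Qs^2\|g\|_\Qs^2 .
\]
The last assertion follows by convexity. Also $|\ip f{Ag}|^2\le\|A\|_\alpha^2\int|z|^{2\alpha}|\widehat{fg^*}|^2\dm$ by \eqref{eq:moyal}, and H\"older's inequality gives the second bound in \eqref{eq:dual}.
\end{proof}

For $Y\in L^2(|z|^{-2\alpha}d\mathsf m)$, the \emph{potential} $\Kc Y$ is the operator defined by
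\[
\tr(A^*\Kc Y)=\ipa AY\qquad\text{for all trace-class }A .
\]
By \eqref{eq:dual}, $\|\Kc Y\|\le C\|Y\|_\alpha$. The potential is self-adjoint if $Y(-z)=\overline{Y(z)}$.

Let $g_t(y)=(4\pi t)^{-n}e^{-|y|^2/(4t)}$. The heat semigroup on trace-class operators is
\begin{equation}\label{eq:heat}
\Tc_tA=\int g_t(y)A^y\,dy=\int e^{-t|z|^2}\hat A(z)V(-z)\dm(z).
\end{equation}
The two expressions agree by \eqref{eq:moyal}. They show that $\Tc_t$ preserves positivity and that $\|\Tc_tA\|\le\min\{1,(2t)^{-n}\}\ntr A$. With $c_\alpha=\alpha/\Gamma(1-\alpha)$ and $t\ge0$, put
\begin{equation}\label{eq:knu}
\begin{gathered}
k(y)=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}g_s(y)\,ds,\qquad\nu_t(dz)=c_\alpha\Big(\int_t^\infty s^{-\alpha-1}g_s(z)\,ds\Big)dz,\\
\nu=\nu_0,\qquad\mu(x)=c_\alpha\int_x^\infty(1-e^{-s})s^{-\alpha-1}\,ds .
\end{gathered}
\end{equation}
By scaling, $k(y)=c|y|^{2\alpha-2n}$ and $\nu(dz)=c|z|^{-2n-2\alpha}dz$. These are the Green function and the jump measure of $(-\Delta)^\alpha$. Also $\mu(0)=1$.

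\begin{lemma}[The potential and its inverse]\label{lem:pot}
Let $A$ and $B$ be of trace class. Then $\Kc B$ is compact, and
\begin{equation}\label{eq:pot}
\ipa AB=\frac1{\Gamma(\alpha)}\int_0^\infty t^{\alpha-1}\tr(A^*\Tc_tB)\,dt=\int k(y)\tr(A^*B^y)\,dy .
\end{equation}
For $t\ge0$,
\begin{equation}\label{eq:inv}
\int\ipa{2A-A^z-A^{-z}}B\,\nu_t(dz)=2\int\mu(t|y|^2)\,\overline{\hat A(y)}\,\hat B(y)\dm(y),
\end{equation}
and for $t=0$ the right-hand side is $2\tr(A^*B)$. All these integrals converge absolutely.
\end{lemma}

\begin{proof}
The first equality in \eqref{eq:pot} follows from $\Gamma(\alpha)|z|^{-2\alpha}=\int_0^\infty t^{\alpha-1}e^{-t|z|^2}dt$. By \eqref{eq:moyal} and the singular value decompositions of $A$ and $B$, the function $y\mapsto\tr(A^*B^y)$ is bounded and integrable. So Fubini's theorem gives the second equality. Since $\alpha<n$, the integral $\int t^{\alpha-1}\Tc_tB\,dt$ converges in operator norm, and $\Kc B$ is compact. The characteristic function of $2A-A^z-A^{-z}$ is $2(1-\cos[z,y])\hat A(y)$, and
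\begin{equation}\label{eq:symbol}
\int(1-\cos[z,y])\,\nu_t(dz)=|y|^{2\alpha}\mu(t|y|^2).
\end{equation}
As $\overline{\hat A}\hat B$ is integrable, \eqref{eq:inv} follows from Fubini's theorem.
\end{proof}

\subsection{Models and networks}

A \emph{model} is a closed complex subspace $\Vs$ of $\Hs$, with orthogonal projection $\Pi_\Vs$. We regard $\Psi\in\Vs^p$ as a linear map from $\C^p$ to $\Vs$. \emph{Data} are a function $Y\in L^2(|z|^{-2\alpha}d\mathsf m)$ with $Y(-z)=\overline{Y(z)}$. They are \emph{exact} if $Y=\hat\sigma$. In the case \eqref{eq:LS}, data are the same thing as a real square-integrable estimate of $(t,x)\mapsto f^t_\sigma(x)$. For $\Psi\ne0$ put
\[
\rho_\Psi=\frac{\Psi\Psi^*}{\nhs\Psi^2},\qquad\Lc(\Psi)=\|\rho_\Psi-Y\|_\alpha^2,\qquad\delta=\|Y-\sigma\|_\alpha .
\]

\begin{definition}[Resolution]
For an integer $N\ge1$, the model $\Vs$ \emph{resolves level $N$} if $\|(1-\Pi_\Vs)\Pi_N\|\le1/N$.
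\end{definition}

The cutoff model $\Hs_N$ resolves all levels up to $N$, and $\Hs$ resolves every level. A \emph{Gaussian network} of width $m$ with $p$ outputs has units $\varphi_{c_j}(x)=e^{-|x-c_j|^2/(2\ell^2)}$ with a fixed $\ell>0$, centers $c=(c_1,\dots,c_m)$ and amplitudes $a_j\in\C^p$. It represents $\Psi=\sum_j\varphi_{c_j}a_j^{\mathsf T}$. As the amplitudes vary, $\Psi$ runs through $\Vs(c)^p$, where $\Vs(c)$ is the span of the units.

\subsection{Stationary points}

\begin{definition}[Second-order stationary points]\label{def:stat}
A point $\Psi\in\Vs^p\setminus\{0\}$ is \emph{second-order stationary in $\Vs$} if, for every $H\in\Vs^p$, the function $t\mapsto\Lc(\Psi+tH)$ has zero first derivative and nonnegative second derivative at $t=0$.
\end{definition}

Every local minimizer is such a point. For a network the definition involves only the amplitudes, so it covers local minimizers whether or not the centers are trained. Since $\Lc$ is invariant under scaling, we always normalize $\nhs\Psi=1$ and write
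\begin{equation}\label{eq:M}
\rho=\Psi\Psi^*,\qquad M=\Kc(\rho-Y),\qquad\lambda=\tr(\rho M).
\end{equation}
The number $\lambda$ is the Lagrange multiplier of the normalization. Any vector $\chi=\Psi w$ with $|w|=1$ is called a \emph{column} of $\Psi$. It satisfies $\chi\chi^*\preceq\rho$.

\begin{lemma}[Stationarity conditions]\label{lem:stat}
Let $\Psi$ be second-order stationary in $\Vs$, let $\chi$ be a column, and let $h,h'\in\Vs$. With $T=h\chi^*+\chi h'^*$,
\begin{gather}
\ip h{(M-\lambda)\chi}=0,\label{eq:S1}\\
\|T-(\tr T)\rho\|_\alpha^2+\ip h{(M-\lambda)h}+\ip{h'}{(M-\lambda)h'}\ge0.\label{eq:S2}
\end{gather}
\end{lemma}

\begin{proof}
Take $H=hw^*$, and put $T_h=h\chi^*+\chi h^*$ and $T_h^0=T_h-(\tr T_h)\rho$. Then
\[
\rho_{\Psi+tH}=\rho+tT^0_h+t^2\big(hh^*-\|h\|^2\rho-(\tr T_h)T_h^0\big)+O(t^3)
\]
in trace norm. The coefficient of $t$ in the loss is $2\tr(MT_h^0)=4\Real\ip h{(M-\lambda)\chi}$. Using $h$ and $ih$ gives \eqref{eq:S1}. The coefficient of $t^2$ is then $\|T^0_h\|_\alpha^2+2\ip h{(M-\lambda)h}\ge0$. Add this inequality for the two vectors $u=(h+h')/2$ and $v=(h-h')/(2i)$. Since $T=T_u+iT_v$, and $\ipa\cdot\cdot$ is real on self-adjoint operators, the sum is \eqref{eq:S2}.
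\end{proof}

\section{Main results}\label{sec:results}

For $\chi\in\Hs$, $\tau=\chi\chi^*$ and a self-adjoint trace-class operator $\rho$, put
\begin{equation}\label{eq:Q}
Q(z)=\big\|V(z)\tau-\tau V(z)\big\|_\alpha^2+\ipa{\tau^z+\tau^{-z}-2\tau}{\rho-\sigma},\qquad S(y)=|\ip\chi{V(y)\chi}|^2 .
\end{equation}
For exact data, $Q(z)$ is the left-hand side of \eqref{eq:S2} at $h=V(z)\chi$ and $h'=-V(-z)\chi$, minus $2\ip\chi{(M-\lambda)\chi}$. Indeed, $T$ is then the commutator, whose trace is zero, and the terms with $\lambda$ cancel.

\begin{lemma}[Noncommutative Earnshaw identity]\label{lem:earnshaw}
There is a function $G$ on $\R^{2n}\setminus\{0\}$, depending only on $n$ and $\alpha$, with
\begin{equation}\label{eq:Glow}
G(y)\ge c\,|y|^{4\alpha-2n}(1+|y|)^{-4},
\end{equation}
such that the following hold whenever $\tau\preceq\rho$ and $\tr\rho\le1$. First,
\begin{equation}\label{eq:earn}
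\frac12\int Q\,d\nu=\ip\chi{\sigma\chi}-\ip\chi{(\rho-\tau)\chi}-\int SG\,dy .
\end{equation}
Second, for $0<t\le1$,
\begin{equation}\label{eq:earnt}
\frac12\int Q\,d\nu_t\le\ip\chi{\sigma\chi}-\int SG\,dy+C\,\En(\sigma)\,t^{(1-\alpha)/2}.
\end{equation}
\end{lemma}

The first two terms in \eqref{eq:earn} are the overlaps of the column with the target and with the other columns. The substance of the lemma is the sign of $G$.

\begin{lemma}[Domination]\label{lem:dom}
Let $\rho$ and $\sigma$ be states of finite energy and let $M=\Kc(\rho-\sigma)$. If $M\rho=\lambda\rho$ for some $\lambda\le0$, then $\rho=\sigma$.
\end{lemma}

\begin{lemma}[Upper bound on the multiplier]\label{lem:mult}
Let $\Vs$ resolve level $N$ and let $\Psi$ be second-order stationary in $\Vs$. For every column $\chi$,
\[
\lambda\le CN^{-\kappa}\big(\|\rho-Y\|_\alpha+\|\chi\|^2\big).
\]
\end{lemma}

\begin{mainthm}[Landscape at infinite width]\label{thm:A}
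Let $0<\alpha<1$, let $p\ge1$, and let the data be exact.
\begin{enumerate}
\item[(i)] If the rank of $\sigma$ is less than $p$, then every second-order stationary point in $\Hs$ satisfies $\rho_\Psi=\sigma$.
\item[(ii)] If $\En(\sigma)<\infty$, then every second-order stationary point in $\Hs$ with $\En(\rho_\Psi)<\infty$ satisfies $\rho_\Psi=\sigma$.
\item[(iii)] Let $\En(\sigma)<\infty$, and let $\Vs_j$ be models with $\dist(f,\Vs_j)\to0$ for every $f\in\Hs$. If $\Psi_j\in\Vs_j^p$ is second-order stationary in $\Vs_j$ and $\sup_j\En(\rho_{\Psi_j})<\infty$, then $\ntr{\rho_{\Psi_j}-\sigma}\to0$.
\end{enumerate}
\end{mainthm}

For a target of finite rank $r$ and finite energy, put
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{\En(\sigma)}{q_r},\qquad d_r(\Vs)=\inf\big\{\|\rho'-\sigma\|_\alpha:\ \rho'\text{ is a state of rank at most }r,\ \ran\rho'\subset\Vs\big\}.
\end{equation}

\begin{mainthm}[Landscape at finite width]\label{thm:B}
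Let $0<\alpha<1$. There is $C_0=C_0(n,\alpha)$ with the following property. Let $\sigma$ have finite energy and rank $r<p$, let $0<\eta\le1$, and let $\Vs$ resolve level
\[
N_0=\big\lceil(2\Lambda/\eta)^{C_0}\big\rceil .
\]
Then, for arbitrary data, every second-order stationary point $\Psi$ in $\Vs$ satisfies
\begin{equation}\label{eq:oracle}
\|\rho_\Psi-\sigma\|_\alpha\le(1+\eta)\,d_r(\Vs)+C_0N_0\,\delta .
\end{equation}
In particular, $\rho_\Psi=\sigma$ if the data are exact and $\ran\sigma\subset\Vs$.
\end{mainthm}

The constants depend neither on $p$ nor on the dimension of $\Vs$. Lemma~\ref{lem:stab} converts \eqref{eq:oracle} into a bound in trace norm. For a pure target $\phi$, \eqref{eq:dual} gives $d_1(\Vs)\le C\dist(\phi,\Vs)$ and bounds the infidelity $1-\ip\phi{\rho_\Psi\phi}$ by $\sqrt2\,\|\phi\|_\Qs^2\|\rho_\Psi-\sigma\|_\alpha$.

\section{Quantitative form at finite width}\label{sec:finite}

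Theorem~\ref{thm:B} combines a global and a local estimate. The global one also applies to approximate stationary points and to targets of any rank.

Call a normalized $\Psi\in\Hs^p$ \emph{$(N,\varepsilon)$-stationary} if, with $M$ and $\lambda$ formed from exact data, the following holds for every column $\chi$ and all $h,h'$ in the unit ball of $\Hs_N$: the left-hand side of \eqref{eq:S1} has modulus at most $\varepsilon$, and the left-hand side of \eqref{eq:S2} is at least $-\varepsilon$.

\begin{proposition}[Global estimate]\label{prop:global}
Let $\sigma$ be any state of finite energy. Every $(N,\varepsilon)$-stationary point $\Psi\in\Hs^p$ satisfies
\[
\|\rho_\Psi-\sigma\|_\alpha^2\le C\,\En(\sigma)\Big(\frac1N+\varepsilon+q_p\Big)^\kappa .
\]
\end{proposition}

\begin{proposition}[Local estimate]\label{prop:local}
There are $C$ and $\kappa$ with the following property. Let $\sigma$ have finite energy and rank $r<p$, let $\Vs$ resolve level $N$, and let $\Psi$ be second-order stationary in $\Vs$. Let $\rho'$ be a state of rank at most $r$ with range in $\Vs$. If $\epsilon=\|\rho_\Psi-\sigma\|_\alpha$ and $\epsilon'=\|\rho'-\sigma\|_\alpha$ satisfy $\epsilon'\le\epsilon\le(C\Lambda^C)^{-1}$, then
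\[
\epsilon\le\epsilon'+C\Lambda^C\big(\epsilon^{1+\kappa}+\epsilon N^{-\kappa}+\delta\big).
\]
\end{proposition}

\paragraph{Gaussian networks.}
Let the initial centers $c_1,c_2,\dots$ be dense in $\R^n$, as they are almost surely when drawn independently from a distribution of full support. Fix $R_0\ge0$, and call centers $c'\in(\R^n)^m$ \emph{admissible} if $\sum_{j\le m}|c'_j-c_j|^2\le R_0^2$.

\begin{corollary}[Wide networks]\label{cor:net}
Let $\sigma$ have finite energy and rank $r<p$, and let $0<\eta\le1$. There is $m_0$ such that \eqref{eq:oracle} holds, with $\Vs=\Vs(c')$, at every second-order stationary point of every network of width $m\ge m_0$ whose centers $c'$ are admissible.
\end{corollary}

\paragraph{Finitely many directions.}
Let $n=1$ and $\alpha=\frac12$. On the unit sphere of $\Hs_N^p\cong\C^{(N+1)\times p}$ consider
\[
\Lc_K(\Psi)=\frac\pi K\sum_{j=0}^{K-1}\big\|f^{j\pi/K}_{\rho_\Psi}-f^{j\pi/K}_\sigma\big\|_{L^2(\R)}^2 .
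\]

\begin{corollary}[Global convergence]\label{cor:flow}
There is an absolute constant $C_1$ with the following property. Let $\sigma$ be a state of one mode, of rank $r$, with range in $\Hs_L$. Let
\[
p\ge r+1,\qquad N\ge\big((4L+2)/q_r\big)^{C_1},\qquad K\ge N+1 .
\]
Then every second-order stationary point of $\Lc_K$ satisfies $\rho_\Psi=\sigma$. From almost every initial point on the sphere, the gradient flow of $\Lc_K$ converges to a point with $\rho_\Psi=\sigma$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{The Earnshaw identity}

\begin{proof}[Proof of Lemma~\ref{lem:earnshaw}]
For $y\ne0$ define
\[
G(y)=\int(1-\cos[y,z])\big(k(y)-k(y+z)\big)\,\nu(dz).
\]

\emph{Step 1: the sign of $G$.} Write $k(y)=c\int_0^\infty u^{n-\alpha-1}e^{-u|y|^2}du$. For $s,u>0$ put $b=1+4su$. The vector $Jy$ is orthogonal to $y$ and has the same length. In an orthonormal basis containing $y/|y|$ and $Jy/|y|$, the following Gaussian integral factorizes:
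\[
\int g_s(z)(1-\cos[y,z])\,e^{-u|y+z|^2}dz=b^{-n}e^{-u|y|^2/b}\big(1-e^{-s|y|^2/b}\big).
\]
By \eqref{eq:knu} and Tonelli's theorem, for a constant $c'>0$,
\[
\int(1-\cos[y,z])\,k(y+z)\,\nu(dz)=c'\iint s^{-\alpha}u^{n-\alpha}\,b^{-n}e^{-u|y|^2/b}\big(1-e^{-s|y|^2/b}\big)\frac{ds\,du}{su}.
\]
Replace $(s,u)$ by $(s/b,\,bu)$. This leaves $su$, and hence $b$, unchanged. In the coordinates $(\log su,\log u)$ it is a shear, so it preserves the measure $ds\,du/(su)$. It multiplies $s^{-\alpha}u^{n-\alpha}$ by $b^n$, which cancels $b^{-n}$. The integral therefore equals
\[
c'\iint s^{-\alpha}u^{n-\alpha}e^{-u|y|^2}\big(1-e^{-s|y|^2/b^2}\big)\frac{ds\,du}{su}.
\]
The term of $G$ containing $k(y)$ is finite by \eqref{eq:symbol}. It is given by the same expression with $1$ in place of $b$. Hence
\begin{equation}\label{eq:G}
G(y)=c'\iint s^{-\alpha}u^{n-\alpha}e^{-u|y|^2}\big(e^{-s|y|^2/b^2}-e^{-s|y|^2}\big)\frac{ds\,du}{su}.
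\end{equation}
The integrand is positive. When $s,u\in[|y|^{-2},2|y|^{-2}]$, the bracket is at least $e^{-2}(1-b^{-1})\ge4e^{-2}/(4+|y|^4)$. Restricting \eqref{eq:G} to this square gives \eqref{eq:Glow}.

\emph{Step 2: the commutator.} Put $T=V(z)\tau-\tau V(z)=(\tau^z-\tau)V(z)$. By \eqref{eq:weyl},
\[
T^y=e^{i[y,z]}(\tau^{y+z}-\tau^y)V(z).
\]
Since $\tr(\tau^x\tau^y)=S(y-x)$, it follows that
\[
\tr(T^*T^y)=e^{i[y,z]}\big(2S(y)-S(y+z)-S(y-z)\big).
\]
For $\tau^z-\tau$ in place of $T$, the same formula holds without the phase. We apply \eqref{eq:pot} to both operators and take real parts:
\begin{align*}
D(z):=\|\tau^z-\tau\|_\alpha^2-\|T\|_\alpha^2&=\int k(y)(1-\cos[y,z])\big(2S(y)-S(y+z)-S(y-z)\big)\,dy\\
&=\int S(y)(1-\cos[y,z])\big(2k(y)-k(y+z)-k(y-z)\big)\,dy .
\end{align*}
The second line uses $[y\pm z,z]=[y,z]$. Each term is finite, because $S\le1$, $\int S\dm\le1$ and \eqref{eq:split} give $\int S(y)k(y+z)\,dy\le C$ for all $z$.

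We claim that
\begin{equation}\label{eq:abs}
\int S(y)(1-\cos[y,z])\,\big|2k(y)-k(y+z)-k(y-z)\big|\,dy\le C\min\{1,|z|^2\}.
\end{equation}
Only the case $|z|\le1$ remains to be checked. For $|y|\le2|z|$ we have $1-\cos[y,z]\le2|z|^2$. For $|y|>2|z|$, Taylor's formula bounds the second difference by $C|z|^2|y|^{-2}k(y)$, and $1-\cos[y,z]\le|y|^2$. This proves \eqref{eq:abs}.

The right-hand side of \eqref{eq:abs} is $\nu$-integrable, and its integral against $\nu-\nu_t$ is at most $C\int_0^ts^{-\alpha}ds$. Fubini's theorem and the symmetry of $\nu$ give
\begin{equation}\label{eq:D}
\int D\,d\nu=2\int SG\,dy,\qquad\Big|\int D\,d(\nu-\nu_t)\Big|\le Ct^{1-\alpha}.
\end{equation}

\emph{Step 3: conclusion.} Translation invariance gives $\ipa{\tau^z+\tau^{-z}-2\tau}\tau=-\|\tau^z-\tau\|_\alpha^2$. With $\rho_1=\rho-\tau\succeq0$ we therefore have
\[
Q(z)=-D(z)+\ipa{2\tau-\tau^z-\tau^{-z}}{\sigma-\rho_1}.
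\]
Now \eqref{eq:earn} follows from \eqref{eq:inv} and \eqref{eq:D}.

For $t>0$ we use the same two formulas. The function $-\mu'(x)=c_\alpha x^{-\alpha}\int_0^1e^{-vx}dv$ is a product of completely monotone functions, and $\mu\ge0$. So $\mu$ is completely monotone. By Bernstein's theorem \citep[Theorem~1.4]{schilling}, $\mu$ is a positive mixture of the functions $e^{-vx}$, $v\ge0$. Since $\tr(\tau\,\Tc_{tv}\rho_1)\ge0$, we obtain $\int\mu(t|y|^2)\overline{\hat\tau}\hat\rho_1\dm\ge0$.

Finally, $0\le1-\mu(x)\le\min\{1,Cx^{1-\alpha}\}$, so $(1-\mu(t|y|^2))^2\le Ct^{1-\alpha}(1+|y|^2)$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:basic},
\[
\Big|\int\mu(t|y|^2)\,\overline{\hat\tau}\hat\sigma\dm-\ip\chi{\sigma\chi}\Big|\le C\,\En(\sigma)^{1/2}t^{(1-\alpha)/2}.
\]
As $\En(\sigma)\ge1$, this proves \eqref{eq:earnt}.
\end{proof}

\subsection{The multiplier}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
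We first show that $M\preceq0$. Otherwise the compact operator $M$ has a largest eigenvalue $m_1>0$, with a unit eigenvector $v$. From $\rho M=\lambda\rho$ and $\lambda\ne m_1$ we get $\rho v=0$. By \eqref{eq:inv},
\[
\int\big(2m_1-\ip{V(z)v}{MV(z)v}-\ip{V(-z)v}{MV(-z)v}\big)\,\nu(dz)=2\ip v{(\rho-\sigma)v}\le0 .
\]
The integrand is continuous and nonnegative, so it vanishes. Every $V(z)v$ is then an eigenvector for $m_1$. These vectors span a dense subspace by \eqref{eq:moyal}, which contradicts compactness.

Next we show that $M$ has zero trace in the sense of Abel. For $0<\beta\le1$, Mehler's formula gives the characteristic function of $e^{-\beta\hat N}$ as
\[
(1-e^{-\beta})^{-n}\exp\big(-\tfrac14\coth(\beta/2)|z|^2\big).
\]
By \eqref{eq:weyl}, $0\le1-\Real\hat\rho(z)\le\frac12|z|^2\En(\rho)$, and likewise for $\sigma$. Since $\tr(e^{-\beta\hat N}M)$ is real,
\[
\big|\tr(e^{-\beta\hat N}M)\big|\le C\big(\En(\rho)+\En(\sigma)\big)\beta^{-n}\int|z|^{2-2\alpha}e^{-|z|^2/(2\beta)}dz=C\big(\En(\rho)+\En(\sigma)\big)\beta^{1-\alpha}.
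\]
The diagonal entries of $M$ in the Hermite basis are nonpositive, so letting $\beta\to0$ shows that they all vanish. A semidefinite operator with zero diagonal is zero. Hence $\|\rho-\sigma\|_\alpha^2=\tr((\rho-\sigma)M)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
Put $a=\|\rho-Y\|_\alpha+\|\chi\|^2$. By \eqref{eq:S2} with $h'=0$, the quadratic form
\[
h\mapsto2\|h\chi^*\|_\alpha^2+2\|\rho\|_\alpha^2\,|\ip\chi h|^2+\ip h{(M-\lambda)h}
\]
is nonnegative on $\Vs$. Its norm on $\Hs$ is at most $Ca$, so it is at least $-Ca/N$ on unit vectors of $\Hs_N$. Average over an orthonormal basis of $\Hs_N$. With the state $\omega=\Pi_N/\dim\Hs_N\preceq1/N$, this gives
\[
\lambda\le2\int|z|^{-2\alpha}\ip\chi{\omega^z\chi}\dm+C\ip\chi{\omega\chi}+\|\omega\|_\alpha\|\rho-Y\|_\alpha+\frac{Ca}N .
\]
By \eqref{eq:moyal} and \eqref{eq:split}, the integral is at most $C\|\chi\|^2N^{-\alpha/n}$. Also $\ip\chi{\omega\chi}\le\|\chi\|^2/N$. Finally, \eqref{eq:split} with $F=N|\hat\omega|^2$ and $b=N$ gives $\|\omega\|_\alpha^2\le CN^{\alpha/n-1}$.
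\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

For exact data, \eqref{eq:M} gives
\begin{equation}\label{eq:gap}
\|\rho-\sigma\|_\alpha^2=-\tr\big(\sigma(M-\lambda)\big).
\end{equation}

(i) Since $p$ exceeds the rank of $\sigma$, there is a column $\chi$ orthogonal to $\ran\sigma$. By Lemma~\ref{lem:stat} and the remark after \eqref{eq:Q}, we have $Q(z)\ge0$ for all $z$. So \eqref{eq:earn} gives $\int SG\,dy\le0$. As $G>0$ and $S$ is continuous and nonnegative, $\|\chi\|^4=S(0)=0$. For this column, \eqref{eq:S2} reads $M-\lambda\succeq0$, and \eqref{eq:gap} gives $\rho=\sigma$.

(ii) By \eqref{eq:S1}, $M\rho=\lambda\rho$. Letting $N\to\infty$ in Lemma~\ref{lem:mult} gives $\lambda\le0$, so Lemma~\ref{lem:dom} applies.

(iii) The columns of $\Psi_j$ are bounded in $\Qs$, which embeds compactly in $\Hs$. Every subsequence therefore has a further subsequence converging in $\Hs^p$ to a normalized $\Psi$ of finite energy. Along it, $\rho_{\Psi_j}$ converges in trace norm, and the potentials and multipliers converge in norm. Given $h,h'\in\Hs$, apply \eqref{eq:S1} and \eqref{eq:S2} to $\Pi_{\Vs_j}h$ and $\Pi_{\Vs_j}h'$ and pass to the limit. Both conditions then hold for $\Psi$ with $\Vs=\Hs$. The proof of (ii) uses only these conditions, so $\rho_\Psi=\sigma$.\qed

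\section{Proofs for the quantitative form at finite width}\label{sec:proofsfinite}

\subsection{The global estimate}

\begin{proof}[Proof of Proposition~\ref{prop:global}]
The left-hand side is at most $C$, so we may assume that $N^{-1}+\varepsilon+q_p$ is below any fixed constant. Replacing $N$ by the integer part of the inverse of this number, we may assume that $N$ is large and that $\varepsilon,q_p\le1/N$. Put $E=\En(\sigma)$ and $Z=N^{1/16}$. We call a quantity \emph{small} if its modulus is at most $CN^{-\kappa}$. On the unit ball of $\Hs$, the left-hand sides of \eqref{eq:S1} and \eqref{eq:S2} are $C$-Lipschitz in $h$ and $h'$.

\emph{Step 1: cutting the state.} Let $l=\lceil N^{3/4}\rceil$. The interval $[N/2,N]$ contains at least $cN^{1/4}$ disjoint intervals $(L,L+l]$ with integer $L$. For one of them,
\[
\nhs{(\Pi_{L+l}-\Pi_L)\Psi}\le CN^{-1/8}.
\]
Put $\Psi\inn=\Pi_L\Psi$, $\Psi\out=\Psi-\Psi\inn$ and $\rho\inn=\Psi\inn\Psi\inn^*$.

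Let $f\in\Hs_L$ with $\|f\|\le1$. By \eqref{eq:weyl}, the Taylor polynomial of $e^{iX_y}$ of degree $l-1$ maps $f$ into $\Hs_{L+l}$. The remainder has norm at most $\|X_y^lf\|/l!\le(e|y|\sqrt{2N+n}/l)^l$. Since $\min\{1,x^l\}\le x$, we get $\|(1-\Pi_{L+l})V(y)f\|\le C|y|N^{-1/4}$. Therefore
\begin{equation}\label{eq:cut}
|\Psi\out^*V(y)f|+\|(1-\Pi_N)V(y)f\|\le C(1+|y|)N^{-1/8}.
\end{equation}

Choose a unit vector $w\in\C^p$ such that $\chi\inn=\Psi\inn w$ is orthogonal to $\phi_1,\dots,\phi_{p-1}$. Then $\ip{\chi\inn}{\sigma\chi\inn}\le q_p\le1/N$. Put $\chi\out=\Psi\out w$ and $\chi=\chi\inn+\chi\out$.

\emph{Step 2: the outer part decouples.} Let $h=V(z)\chi\inn$ with $|z|\le Z$, and let $F(y)=|\Psi\out^*V(y)h|^2$. Then $\int F\dm\le1$ by \eqref{eq:moyal}, and $F(y)\le CN^{-1/8}$ for $|y|\le Z$ by \eqref{eq:cut}. By \eqref{eq:split}, both $\int|y|^{-2\alpha}F\dm$ and $\int kF\,dy$ are small. It follows that
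\begin{equation}\label{eq:small}
\|(1-\Pi_N)h\|,\qquad\ip{\chi\out}h,\qquad\|h\chi\out^*\|_\alpha,\qquad\ip h{\Kc(\rho-\rho\inn)h}
\end{equation}
are small. The first two are covered by \eqref{eq:cut}. The square of the third is at most $\int|y|^{-2\alpha}F\dm$. By \eqref{eq:pot}, the fourth equals
\[
\int k(y)\big(|\Psi^*V(y)h|^2-|\Psi\inn^*V(y)h|^2\big)\,dy .
\]
Its modulus is at most $C(\int kF\,dy)^{1/2}$, by the Cauchy--Schwarz inequality and \eqref{eq:split}.

Now form $Q$ and $S$ in \eqref{eq:Q} from $\chi\inn$ and $\rho\inn$. Let $h$ be as above and $h'=-V(-z)\chi\inn$. Apply the approximate form of \eqref{eq:S2} to the column $\chi$ and the vectors $\Pi_Nh$ and $\Pi_Nh'$. By \eqref{eq:small}, we may drop $\Pi_N$ and replace $\chi$ by $\chi\inn$ in $T$, at a small cost. Then $T$ is the commutator in \eqref{eq:Q}. Moreover,
\[
\ip{\chi\inn}{(M-\lambda)\chi\inn}=\ip{\chi\inn}{(M-\lambda)\chi}-\ipa{\chi\inn\chi\out^*}{\rho-\sigma}
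\]
is small, by the approximate form of \eqref{eq:S1} and by \eqref{eq:small} with $z=0$. Subtracting twice this number removes $\lambda$. The last quantity in \eqref{eq:small} then allows us to replace $\rho$ by $\rho\inn$. We conclude that, for some $\kappa_1=\kappa_1(n,\alpha)>0$,
\[
Q(z)\ge-CN^{-\kappa_1}\qquad(|z|\le Z).
\]

\emph{Step 3: the column is invisible to the target.} We have $|Q|\le C$ everywhere, $\nu_t(\R^{2n})=Ct^{-\alpha}$, and $\nu(\{|z|>Z\})=CZ^{-2\alpha}$. So $\int Q\,d\nu_t\ge-Ct^{-\alpha}N^{-\kappa_1}-CZ^{-2\alpha}$. With $t=N^{-\kappa_1}$, the inequality \eqref{eq:earnt} gives
\[
\int SG\,dy\le CEN^{-\kappa}.
\]
Let $R\ge1$. By \eqref{eq:Glow}, $G\ge cR^{-2n-4}$ on $\{1/R\le|y|\le R\}$. Split the following integral into this annulus, the inner ball and the exterior. By \eqref{eq:moyal} and Lemma~\ref{lem:basic}, for every $z$,
\[
\ip{\chi\inn}{\sigma^z\chi\inn}\le\int S^{1/2}|\hat\sigma|\dm\le CR^{n+2}\Big(\int SG\,dy\Big)^{1/2}+CR^{-2n}+\frac{2E^{1/2}}R .
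\]
With $R$ a sufficiently small power of $N$, this is at most $CEN^{-\kappa}$. For $|z|\le Z$ we also have
\[
\ip{\chi\out}{\sigma^z\chi\out}\le\tr\big((1-\Pi_L)\sigma^z\big)\le\frac{\En(\sigma^z)}{2L}\le\frac{CEZ^2}N .
\]
Thus $F_1(z)=\ip\chi{\sigma^z\chi}$ is at most $CEN^{-\kappa}$ for $|z|\le Z$. Since $\int F_1\dm\le1$, \eqref{eq:split} yields
\begin{equation}\label{eq:F1}
F_1(0)+\int|z|^{-2\alpha}F_1\dm\le CEN^{-\kappa}.
\end{equation}

\emph{Step 4: conclusion.} The approximate form of \eqref{eq:S2} with $h=\Pi_N\phi_i$ and $h'=0$ gives
\[
-\ip{\phi_i}{(M-\lambda)\phi_i}\le2\|\phi_i\chi^*\|_\alpha^2+C|\ip\chi{\phi_i}|^2+C\|(1-\Pi_N)\phi_i\|+\frac1N .
\]
Multiply by $q_i$ and sum. The left-hand side becomes $\|\rho-\sigma\|_\alpha^2$ by \eqref{eq:gap}. The first two terms on the right become $2\int|z|^{-2\alpha}F_1\dm$ and $CF_1(0)$, which are bounded in \eqref{eq:F1}. The third becomes at most $C(E/N)^{1/2}$.
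\end{proof}

\subsection{The local estimate}

In this subsection $\sigma$ has rank $r$ and finite energy, $P$ is the projection onto its range, and $P^\perp=1-P$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. Note that $r\le1/q_r\le\Lambda$. Every unit vector $f\in\ran P$ satisfies $q_rff^*\preceq\sigma$, and hence $\|f\|_\Qs^2\le2\Lambda$.

\begin{lemma}[Stability]\label{lem:stab}
Every state $\rho$ satisfies $\ntr{P(\rho-\sigma)P}+\tr(P^\perp\rho)+\ntr{\rho-\sigma}^2\lesssim\|\rho-\sigma\|_\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual}, $|\ip{\phi_i}{(\rho-\sigma)\phi_j}|\lesssim\|\rho-\sigma\|_\alpha$ for $i,j\le r$. This bounds the first term, and also $\tr(P^\perp\rho)=\tr(P(\sigma-\rho))$. For the third term, use $\ntr{P^\perp\rho P}\le\nhs{P^\perp\rho^{1/2}}=(\tr P^\perp\rho)^{1/2}$ and $\|\rho-\sigma\|_\alpha\le C$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
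We may assume $0<\epsilon\le1$. Put $\Delta=\rho-\sigma$.

\emph{Step 1: the first-order condition.} Let $U:\C^r\to\Hs$ be an isometry onto $\ran P$. By Lemma~\ref{lem:stab} and the smallness of $\epsilon'$, we have $U^*\rho'U\succeq q_r/2$. Put
\[
W=U(U^*\rho'U)^{-1/2},\qquad\Theta=(\rho'-\rho)W,\qquad A=\Theta\Theta^*.
\]
The map $\rho'^{1/2}W$ is an isometry from $\C^r$ into $\ran\rho'$. It is onto, because $\rho'$ has rank at most $r$. Hence $\rho'=(\rho'W)(\rho'W)^*$. Now $\rho'W=\Theta+\rho W$, where $\ran\Theta\subset\Vs$ and $\ran(\rho W)\subset\ran\Psi$. So \eqref{eq:S1} gives
\[
\ipa{\rho-\rho'}{\rho-Y}=-\tr\big((M-\lambda)\rho'\big)=-\tr\big((M-\lambda)A\big).
\]
Lemma~\ref{lem:stab} and \eqref{eq:dual} give
\begin{equation}\label{eq:Theta}
\tr A=\nhs\Theta^2\lesssim\epsilon,\qquad|\Theta^*f|\lesssim\epsilon\,\|f\|_\Qs\quad(f\in\Qs).
\end{equation}
We have $\epsilon^2-\epsilon\epsilon'\le\ipa{\rho-\rho'}\Delta$, $\|\rho-\rho'\|_\alpha\le2\epsilon$ and $\|A\|_\alpha\lesssim\epsilon$. Replacing $Y$ by $\sigma$ in the two inner products, we find
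\begin{equation}\label{eq:main}
\epsilon^2-\epsilon\epsilon'\le-\ipa A\Delta+\lambda\tr A+C\Lambda^C\epsilon\,\delta .
\end{equation}

Since $p>r$, there is a column $\chi$ with $P\chi=0$. It satisfies $\|\chi\|^2\le\tr(P^\perp\rho)\lesssim\epsilon$. So Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:lam}
\lambda\tr A\lesssim\epsilon(\epsilon+\delta)N^{-\kappa}.
\end{equation}
It remains to prove $-\ipa A\Delta\lesssim\epsilon^{2+\kappa}$. We use $\Gamma(\alpha)\ipa A\Delta=\int_0^\infty t^{\alpha-1}\tr(\Delta\,\Tc_tA)\,dt$ and split the integral with a parameter $R\ge1$.

\emph{Step 2: short and long times.} Let $I$ be the complement of $[1/R,R]$ in $(0,\infty)$. The form $(A,B)\mapsto\tr(A^*\Tc_tB)$ is positive semidefinite, and $\tr(A\,\Tc_tA)\le\min\{1,(2t)^{-n}\}(\tr A)^2$. By the Cauchy--Schwarz inequality,
\[
\Big|\int_It^{\alpha-1}\tr(\Delta\,\Tc_tA)\,dt\Big|\le C\epsilon\,(\tr A)\big(R^{-\alpha}+R^{\alpha-n}\big)^{1/2}\lesssim\epsilon^2R^{-\kappa}.
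\]

\emph{Step 3: intermediate times.} Let $1/R\le t\le R$ and $v_i=(\Tc_tA)\phi_i$ for $i\le r$. We have
\[
\Delta=P^\perp\rho P^\perp+\Delta P+P\Delta-P\Delta P .
\]
Both $P^\perp\rho P^\perp$ and $\Tc_tA$ are positive, so
\[
-\tr(\Delta\,\Tc_tA)\le\sum_{i\le r}\big(2|\ip{v_i}{\Delta\phi_i}|+|\ip{Pv_i}{\Delta\phi_i}|\big).
\]
The two formulas in \eqref{eq:heat}, together with \eqref{eq:weyl} and \eqref{eq:Theta}, give
\begin{align*}
\|v_i\|&\le\|\Theta\|\int g_t(y)\,|\Theta^*V(-y)\phi_i|\,dy\lesssim\epsilon^{3/2}R,\\
\|v_i\|_\Qs&\le(\tr A)\int e^{-t|z|^2}(1+|z|)\,\|\phi_i\|_\Qs\dm\lesssim\epsilon R^{n+1}.
\end{align*}
Also $\|Pv_i\|_\Qs\lesssim\|v_i\|$. By \eqref{eq:dual},
\[
-\tr(\Delta\,\Tc_tA)\lesssim\epsilon\cdot\epsilon^{3(1-\alpha)/2}\,\epsilon^\alpha R^{n+1}+\epsilon^{5/2}R\lesssim\epsilon^{2+(1-\alpha)/2}R^{n+1}.
\]

Integrating over $t$ and adding Step~2, we obtain
\[
-\ipa A\Delta\lesssim\epsilon^2\big(R^{-\kappa}+\epsilon^{(1-\alpha)/2}R^{n+2}\big).
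\]
The choice $R=\epsilon^{-(1-\alpha)/(4(n+2))}$ gives $-\ipa A\Delta\lesssim\epsilon^{2+\kappa}$. Insert this and \eqref{eq:lam} into \eqref{eq:main}, and divide by $\epsilon$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:B} and of the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Put $\epsilon=\|\rho_\Psi-\sigma\|_\alpha$. If $\delta>1/N_0$, then $\epsilon\le C\le CN_0\delta$ and there is nothing more to prove. Let $\delta\le1/N_0$.

Replacing $Y$ by exact data changes $M$ and $\lambda$ by at most $C/N_0$. Replacing $h$ in the unit ball of $\Hs_{N_0}$ by $\Pi_\Vs h$ moves it by at most $1/N_0$. By Lemma~\ref{lem:stat}, $\Psi$ is therefore $(N_0,C/N_0)$-stationary. Since $q_p=0$, Proposition~\ref{prop:global} gives $\epsilon^2\le C\Lambda N_0^{-\kappa}$.

If $C_0$ is large enough, the smallness hypothesis of Proposition~\ref{prop:local} holds, and its constants satisfy $C\Lambda^C(\epsilon^\kappa+N_0^{-\kappa})\le\eta/2$ and $2C\Lambda^C\le N_0$. For every competitor $\rho'$ with $\epsilon'\le\epsilon$, that proposition gives $(1-\eta/2)\epsilon\le\epsilon'+C\Lambda^C\delta$. Hence $\epsilon\le(1+\eta)\epsilon'+N_0\delta$. This is trivially true when $\epsilon'>\epsilon$. Taking the infimum over $\rho'$ proves \eqref{eq:oracle}.
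\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
By \citet[Lemma~5.5]{kajisa}, $\dist(f,\Vs(c^{(j)}))\to0$ for every $f\in\Hs$ and every sequence of admissible centers $c^{(j)}$ whose widths tend to infinity. Since $\Hs_{N_0}$ has finite dimension, no such sequence can consist of models that fail to resolve level $N_0$. So all admissible models of sufficiently large width resolve this level, and Theorem~\ref{thm:B} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
Take $C_1=\max\{1,C_0(1,\frac12)\}$. Since $\En(\sigma)\le2L+1$, we have $N\ge L$, and $N\ge N_0$ for $\eta=1$. A state with range in $\Hs_N$ has the densities
\[
f^t_\rho(x)=\sum_{j,l\le N}\ip{e_j}{\rho e_l}\,e^{-i(j-l)t}e_j(x)e_l(x),
\]
where the $e_j$ are the Hermite functions. They satisfy $f^{t+\pi}_\rho(x)=f^t_\rho(-x)$. So $t\mapsto\|f^t_{\rho_\Psi}-f^t_\sigma\|_{L^2}^2$ is a combination of the functions $e^{2ijt}$ with $|j|\le N$. The rule with $K\ge N+1$ equally spaced angles integrates these exactly. Thus $\Lc_K=\Lc$ on $\Hs_N^p\setminus\{0\}$. By scale invariance, second-order stationarity on the sphere is equivalent to Definition~\ref{def:stat}. Theorem~\ref{thm:B} now gives the first assertion.

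The loss is real analytic on a compact manifold, so every trajectory of its gradient flow converges to a stationary point \citep{lojasiewicz}. The time-one map of the flow is a diffeomorphism. At a stationary point whose Hessian has a negative eigenvalue, its differential has an eigenvalue larger than one. The initial points whose iterates under a $C^1$ diffeomorphism converge to such a fixed point form a null set \citep[Theorem~2]{lee}. For all other initial points the limit is second-order stationary, and so represents $\sigma$.
\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{On the assumptions.}
The argument of \citet{kajisa} compares an upper bound on the loss at a stationary point with a lower bound near the target, which is why its conclusion is local. The global conclusion here comes from \eqref{eq:inv}: the potential is inverted by a positive jump measure. Such a measure exists for the weights $|z|^{-2\alpha}$ with $0<\alpha<1$. We have no analogue of \eqref{eq:inv} for $\mathcal W_1$, for the likelihood, or for the Gaussian weights that model inefficient detectors.

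The two kinds of overparameterization play different roles. The width makes the test vectors available. The extra column supplies a vector orthogonal to the target, to which the Earnshaw identity can be applied.

\paragraph{Constants.}
The exponents $\kappa$ and $C_0$ can be computed from the proofs. We have not optimized them, and the resulting cutoffs are far too large to guide an experiment. The threshold $m_0$ in Corollary~\ref{cor:net} depends on the initial centers and is not quantified.

\paragraph{Open points.}
We do not know whether Theorem~\ref{thm:B} holds for $p=r$. Parts (ii) and (iii) of Theorem~\ref{thm:A} do not settle this, because their descent directions move mass to high photon numbers. They show that second-order stationary points which stay away from the target as the width grows must have unbounded energy, but they do not exclude such points. At the Coulomb endpoint $\alpha=1$ the jumps become translations and the strictly negative term in \eqref{eq:earn} disappears, so another argument would be needed there.

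\end{document}
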